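\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\tr}{\mathsf{T}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\be}{\mathbf{e}}

\begin{document}

\title{\textbf{How Many Samples Does Invariant Risk Minimization Need?\\ Matching Upper and Lower Bounds}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ahuja et al.\ bounded by $\mathcal{O}(1/\epsilon^2)$ the number of samples that invariant risk minimization (IRM) needs to reach squared distance $\epsilon$ from the causal predictor in the presence of confounders and anti-causal variables. We determine the optimal sample complexity. Let $n$ be the dimension, $\delta$ the failure probability, $1/K$ a lower bound on the weight of each environment, and $\mu$ the rate at which the IRM penalty grows away from the causal predictor. With $M=(n+\log(1/\delta))/\epsilon$, the answer for linear regression is of order
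\[
\frac{M}{\mu}+\frac{\sqrt{KM}}{\mu}+\frac{K^{2/3}M^{1/3}}{\mu^{2/3}}
\]
for small $\epsilon,\delta$ with $\delta\ge \exp(-1/\mu)$ and, up to a constant factor, all feasible $\mu$ and $K$. A batched version of empirical IRM attains this bound, and no learner improves on it. The upper bound extends to polynomial models, nonlinear predictors and the cross-entropy loss. The lower bound also holds for cross-entropy. Thus IRM can succeed with fewer samples than environments. In the worst case, however, it needs order $n$ times as many samples as empirical risk minimization (ERM) needs under covariate shift.
\end{abstract}

\section{Introduction}

A classifier that recognizes animals by their background fails once the background changes \cite{beery}. IRM \cite{arjovsky} tries to prevent such failures by asking a predictor to be optimal in several training environments at once. This requirement has to be checked on data. How much data does it take?

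The first finite sample answer is due to Ahuja, Wang, Dhurandhar, Shanmugam and Varshney \cite{ahuja}. They study structural equation models with scrambled causal and spurious features, in which ERM is asymptotically biased. Their main result (Proposition 5 of the corrected version) concerns a finite class $\HH$ whose loss gradients are bounded by $L'$. It states that, under a diversity condition, empirical IRM (EIRM) comes within squared distance $\epsilon$ of the causal predictor after $16L'^4\epsilon^{-2}\log(2|\HH|/\delta)$ samples. They give no lower bound and leave cross-entropy open.

We improve their rate and show that the improvement is optimal. The results have three parts, summarized in Table \ref{tab}.

\textbf{1) Finite classes with bounded gradients.} We replace $\epsilon^{-2}$ by $\epsilon^{-1}$ and give a matching lower bound (Proposition \ref{p:finite}). The estimator changes in two ways: its batches grow with the sample size, and its constraint is relative to the smallest empirical penalty.

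\textbf{2) Recovery of the causal predictor.} When the penalty grows quadratically away from the target, we prove the three-term bound in the abstract (Proposition \ref{p:upper}). In linear models, such growth follows from the general position condition of \cite{arjovsky} (Proposition \ref{p:growth}).

\textbf{3) A lower bound for all learners.} All three terms are necessary, already in linear models with one causal feature (Proposition \ref{p:lower}).

\begin{table}[t]
\caption{Sample complexities up to absolute constants. Here $h=\log(3|\HH|/\delta)$ and $M=(n+\log(1/\delta))/\epsilon$. The propositions give the parameter ranges.}
\label{tab}
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|l|c|c|}
\hline
\textbf{Setting}&\textbf{Regime}&\textbf{Samples}&\textbf{Lower bound}\\ \hline\hline
Finite class \cite{ahuja}&paired data&$L'^4h/\epsilon^2$&none\\
Finite class (Proposition \ref{p:finite})&$K\le L'^4h/\epsilon^2$&$L'^2(h+\sqrt{Kh})/\epsilon$&matching\\ \hline
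Linear class&$K\le M$&$M/\mu$&matching\\
(Propositions \ref{p:upper}, \ref{p:lower})&$M\le K\le M/\mu^2$&$\sqrt{KM}/\mu$&matching\\
&$K\ge M/\mu^2$&$K^{2/3}M^{1/3}/\mu^{2/3}$&matching\\ \hline
\end{tabular}
\end{table}

\section{Related Works}

\textbf{IRM based works.} The closest work is \cite{ahuja}, whose model and penalty we use. Identification and failure modes of IRM are studied in \cite{arjovsky,rosenfeld,kamath}. The idea of estimating the penalty by a product of two independent minibatch gradients is from \cite{arjovsky}. Our contribution to the estimator is the choice of batch size and its analysis.

\textbf{Rates for invariance learning.} For fixed dimension and fixed environments, a $1/\epsilon$ rate is what the generalized method of moments suggests \cite{hansen}. Fan et al.\ \cite{fan} prove non-asymptotic bounds of this order when the causal variables are observed coordinates. Zhou et al.\ \cite{zhou} give a parametric local minimax rate for invariant subspaces in Gaussian models, assuming curvature and local asymptotic normality. They also study the effect of diversity in a label-induced shift model. These rates are analogous to our first term. We obtain the joint dependence on $n,\mu,K,\epsilon,\delta$ with absolute constants, including two regimes in which the parametric rate is unattainable.

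\textbf{Many instruments and distribution testing.} Removing the bias caused by many moment conditions through sample splitting or a jackknife is standard in econometrics \cite{angrist,newey}, and a $\sqrt K$ identification threshold is known there \cite{mikusheva}. Recent asymptotic results allow many environments with few observations each \cite{laan,schur}. Our function $F_K$ below has the same form as the sample complexity of closeness testing \cite{chan,dgkpp}. Our lower bounds borrow two devices from that literature: random sign perturbations \cite{paninski}, and heavy symbols that hide collisions among light ones \cite{valiant,dk}. Here they must be realized inside a structural equation model, with a continuous parameter and a penalty that grows in every direction.

\section{Sample Complexity of Invariant Risk Minimization}

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line. Full proofs are in the supplement.

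\subsection{Invariant Risk Minimization}

As in \cite{ahuja}, we observe $N$ i.i.d.\ triples $(e,X,Y)$. The environment $e\in\mathcal E_{tr}$ has unknown probability $\pi^e$, and then $(X,Y)\sim\PP^e$. For a loss $\ell$ and a predictor $\Phi\in\HH$, define the \emph{score}, its mean, and the IRM penalty by
\[
s_\Phi(x,y)=\partial_w\ell(w\Phi(x),y)\big|_{w=1},\qquad g^e(\Phi)=\E^e[s_\Phi],\qquad R'(\Phi)=\sum_e\pi^eg^e(\Phi)^2 .
\]
The main examples are the square loss $(z-y)^2$ and the cross-entropy loss $\log(1+\exp(-yz))$ with $y=\pm1$.

\begin{assumption}\label{a:target}\textbf{Invariant target.}
There is $\beta\in\HH$ with $g^e(\beta)=0$ for all $e$. A known number $K$ satisfies $\pi^e\ge1/K$ for all $e$.
\end{assumption}

In the notation of \cite{ahuja}, $K=|\mathcal E_{tr}|/\pi^{\mathsf{min}}$. For equal weights, $K$ is the number of environments. Our upper bounds need no particular generative model. Our lower bounds hold in the following one, taken from \cite{arjovsky,ahuja} in the case of the square loss.

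\begin{assumption}\label{a:linear}\textbf{Linear model.}
In every environment $X=S(Z_1,Z_2)$ and $\tilde SX=Z_1$, for fixed matrices $S,\tilde S$. For the square loss, $Y=\gamma^\tr Z_1+\varepsilon$, where $\varepsilon$ is independent of $Z_1$ and has mean $0$ and variance $\sigma^2$. For cross-entropy, $Y$ has log-odds $\gamma^\tr Z_1$ given $Z_1$. Predictors are linear, $\Phi(x)=\Phi^\tr x$, and $\beta=\tilde S^\tr\gamma\neq0$.
\end{assumption}

The variables $Z_2$ may depend on $(Z_1,Y)$ in any way, so confounders and anti-causal variables are allowed. The causal predictor $\beta$ has $g^e(\beta)=0$. It is the out-of-distribution (OOD) solution that \cite{ahuja} aims to learn.

\subsection{Sample Complexity of the Batched Gradient Constraint}

Set $b=\max\{1,\lfloor N/(8K)\rfloor\}$. If environment $e$ has $n_e$ points, divide them in order of arrival into $T_e=\lfloor n_e/(2b)\rfloor$ blocks of size $2b$, and ignore the remainder. Let $\bar s_t(\Phi)$ and $\bar s'_t(\Phi)$ be the mean scores on the two halves of block $t$. With $T=\sum_eT_e$, define
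\[
\hat R'_b(\Phi)=\frac{2b}{N}\sum_{t=1}^T\bar s_t(\Phi)\,\bar s_t'(\Phi).
\]
The estimator in \cite{ahuja} is the case $b=1$. Writing $\hat R$ for the empirical risk, \emph{batched EIRM} with slack $\tau\ge0$ is
\begin{equation}\label{e:eirm}
\min_{\Phi\in\HH}\hat R(\Phi)\qquad\text{s.t.}\qquad \hat R_b'(\Phi)\le\inf_{\Psi\in\HH}\hat R'_b(\Psi)+\tau .
\end{equation}
Our guarantees hold for every feasible point. For compact $\HH$ one may take $\tau=0$, and then the method needs to know only $K$. All our rates are values of
\[
F_K(M,\mu)=\frac M\mu+\frac{\sqrt{KM}}{\mu}+\frac{K^{2/3}M^{1/3}}{\mu^{2/3}} .
\]

\begin{proposition}\label{p:finite}
Let $\epsilon\in(0,L'^2]$, $\delta\in(0,1)$ and $h=\log(3|\HH|/\delta)$.

(a) Suppose that $\HH$ is finite, Assumption \ref{a:target} holds, and $|s_\Phi|\le L'$ almost surely for every $\Phi$. If
\[
N\ge C\,F_K(h,\epsilon/L'^2)\qquad\text{and}\qquad\tau\le c\,\epsilon\min\{1,N/K\},
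\]
then with probability at least $1-\delta$ every feasible point $\hat\Phi$ of \eqref{e:eirm} has $R'(\hat\Phi)\le\epsilon$.

(b) Fix integers $|\HH|\ge2$ and $K\ge1$, and let $\epsilon\le cL'^2$ and $\delta\le1/8$. Any learner that returns $\hat\Phi\in\HH$ with this guarantee for all such problems needs $N\ge cL'^2(h+\sqrt{Kh})/\epsilon$. This remains true under Assumption \ref{a:linear} with the square loss and equal weights.
\end{proposition}

\textbf{Proposition \ref{p:finite} vs.\ the bound of Ahuja et al.} The argument in \cite{ahuja} has a statistical step, which gives $R'(\hat\Phi)\le\epsilon$, and a population step, which converts this into $\|\hat\Phi-\beta\|^2\le\epsilon$. Part (a) replaces the statistical step. For fixed $K$ it reduces $L'^4/\epsilon^2$ to $L'^2/\epsilon$. In general,
\[
F_K(h,\epsilon/L'^2)\le3(K+L'^4h/\epsilon^2).
\]
Their bound does not involve $K$ because their proof treats the data as $N/2$ independent within-environment pairs. Part (b) shows that, for points drawn one at a time, the statistical step must depend on $K$. Parts (a) and (b) match whenever $K\le L'^4h/\epsilon^2$.

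\subsection{OOD Performance: ERM vs.\ IRM}

\subsubsection{Upper bound}

For the distance to $\beta$ we can do better, because nearby predictors have similar sampling errors.

\begin{assumption}\label{a:tails}\textbf{Tails of the scores.}
$\HH$ has a metric $d$ of diameter at most $2$, and $s_\Phi(x,y)$ is continuous in $\Phi$. There are $B>0$ and $\iota\in\{0,1\}$ such that, for all $e,\Phi,\Psi$ and $p\ge1$,
\[
\|s_\Phi\|_{L^p(\PP^e)}\le Bp^{(1+\iota)/2},\qquad\|s_\Phi-s_\Psi\|_{L^p(\PP^e)}\le Bp^{(1+\iota)/2}\,d(\Phi,\Psi).
\]
\end{assumption}

Consider linear predictors in the unit ball with the Euclidean metric. Bounded data, as in \cite{ahuja}, give $\iota=0$. Sub-Gaussian data give $\iota=0$ for cross-entropy, whose score is a Lipschitz function of $y\Phi^\tr x$ vanishing at zero. They give $\iota=1$ for the square loss. In both sub-Gaussian cases, $B$ depends only on the sub-Gaussian norm of $(X,Y)$.

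\begin{assumption}\label{a:growth}\textbf{Diversity of the environments.}
For some $\mu\in(0,1]$, we have $R'(\Phi)\ge\mu B^2d(\Phi,\beta)^2$ for all $\Phi\in\HH$.
\end{assumption}

To relate this to earlier conditions, write $\Sigma^e=\E^e[XX^\tr]$ and $c^e=\E^e[X\varepsilon]$. Let $Q(x)$ be the matrix with columns $\Sigma^ex-c^e$. Linear general position of degree one \cite{arjovsky} requires $Q(x)$ to have rank $n$ for all $x\ne0$.

\begin{proposition}\label{p:growth}
Let $\ell$ be the square loss and $d$ the Euclidean metric. Suppose that Assumptions \ref{a:target}--\ref{a:tails} hold and $\HH\subseteq\{\Phi\in\R^n:\omega\le\|\Phi\|^2\le1\}$ for some $\omega>0$.

(a) Linear general position of degree one implies Assumption \ref{a:growth} for some $\mu>0$.

(b) If $\beta$ is an interior point of $\HH$, then Assumption \ref{a:growth} forces $\mu\le1/n$ and $K\ge n$.
\end{proposition}

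The condition in \cite{ahuja} is instead a fixed positive lower bound on $\lambda_{\min}(Q(x)Q(x)^\tr)$ for all $\|x\|^2\ge\epsilon$. Since $\beta^\tr c^e=0$, this eigenvalue is at most $\|x\|^2\sum_e\|\Sigma^e\|^2$. A fixed model therefore cannot satisfy that condition as $\epsilon\to0$. Assumption \ref{a:growth} does not depend on $\epsilon$.

We allow three kinds of class and assign each a complexity $k$. In the last two, $d$ is the Euclidean distance between parameters.
\begin{itemize}
\item[(i)] Finite classes, with any loss: $k=\log(3|\HH|)$.
\item[(ii)] Any set of linear predictors in the unit ball of $\R^n$, with the square loss: $k=n$.
\item[(iii)] Any class parametrized by a subset of that ball, with any loss: $k=n\log(3K/\mu)$.
\end{itemize}

\begin{proposition}[Main upper bound]\label{p:upper}
Suppose that Assumptions \ref{a:target}, \ref{a:tails} and \ref{a:growth} hold. For $\epsilon\in(0,1]$ and $\delta\in(0,1)$, put $h=k+\log(1/\delta)$ and $M=h(1+\iota\mu h)/\epsilon$. If
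\[
N\ge C\,F_K(M,\mu)\qquad\text{and}\qquad\tau\le c\,B^2\mu\epsilon\min\{1,N/K\},
\]
then with probability at least $1-\delta$ every feasible point $\hat\Phi$ of \eqref{e:eirm} has $d(\hat\Phi,\beta)^2\le\epsilon$.
\end{proposition}

\textbf{Proof Sketch.} The difference $\hat R_b'(\Phi)-\hat R'_b(\beta)$ consists of a signal, a term linear in the noise, and a term bilinear in the noise. The blocks retain a fraction of order $\min\{1,N/K\}$ of the signal, uniformly in $\Phi$. The linear term scales with the square root of the signal and costs $M/\mu$ samples. The bilinear term scales with $d(\Phi,\beta)$ and accounts for the other two terms of $F_K$.

\subsubsection{Lower bound}

Let $\mathcal A=\{\Phi\in\R^n:1/10\le\|\Phi\|\le1\}$, with the Euclidean metric.

\begin{proposition}[Main lower bound]\label{p:lower}
There are absolute constants $B_0,c>0$ with the following property. Let $K\ge n\ge3$ be integers, $0<\mu\le c/n$, $\epsilon,\delta\in(0,c]$ and $M=(n+\log(1/\delta))/\epsilon$. Let $\ell$ be the square loss with $\iota=1$, or cross-entropy with $\iota=0$.

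There is a set $\HH_0\subset\mathcal A$ of size $2^{n-2}$ for which the following holds. Suppose that a learner with $N$ samples achieves $\|\hat\Phi-\beta\|^2\le\epsilon$ with probability at least $1-\delta$, in every model that satisfies Assumptions \ref{a:target}--\ref{a:growth} with $\HH=\mathcal A$, $B=B_0$ and $\beta\in\HH_0$. Then
\[
N\ge c\,F_K(M,\mu).
\]
\end{proposition}

\textbf{Proof Sketch.} Each environment perturbs a Gaussian density by a sine wave in a random direction orthogonal to $\beta$. One point from such an environment carries no information about $\beta$, and $m$ points carry Fisher information $\mathcal O(m^2\mu^2)$. This gives the second term. When $N\ll K$, we add heavy unperturbed environments, which hide the few informative pairs and give the third term. A fixed set of directions gives the first.

\textbf{Implications of Propositions \ref{p:upper} and \ref{p:lower}.}

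\textbf{1. Optimality.} For the square loss on $\mathcal A$, the bounds match up to an absolute constant when $\delta\ge\exp(-1/\mu)$, since then $\mu h\le2$. By Proposition \ref{p:growth}(b), the lower bound covers every feasible $K$ and, up to a constant, every feasible $\mu$. For cross-entropy, the bounds match on the finite class $\HH_0$ however small $\delta$ is. On $\mathcal A$ they match within a factor $\mathcal O(\log(3K/\mu))$.

\textbf{2. The number of environments.} Spreading the data over as many as $M$ environments costs only a constant factor. Beyond that, the cost grows as $K^{1/2}$ and then as $K^{2/3}$. If $K\gg M/\mu^2$, then $N\ll K$ samples suffice, even though most environments are never observed.

\textbf{3. Comparison with ERM.} Under covariate shift with a well-conditioned sub-Gaussian design and sub-Gaussian noise, least squares needs $\mathcal O(M)$ samples. Batched EIRM has the same dependence on $\epsilon$ in settings where ERM is biased. However, even for diversity of the largest possible order, $\mu\asymp1/n$, every learner needs $\Omega(nM)$ samples in the worst case. At constant confidence, this is $n^2/\epsilon$ in place of $n/\epsilon$.

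\section{Conclusion}

We improved the $\epsilon^{-2}$ sample complexity of IRM to $\epsilon^{-1}$ and determined its optimal dependence on the dimension, the diversity and the number of environments. The scalar IRM penalty attains the optimum once it is estimated with batches of size about $N/K$. Optimality is in the worst case over models satisfying Assumption \ref{a:growth}, and stronger structural assumptions may allow faster rates. The guarantees are statistical: we do not claim that the nonconvex problem \eqref{e:eirm} can be solved efficiently.

\section{Supplement}

\subsection{Proofs for the Propositions}

We use the following standard results. For a scalar random variable, $\|\cdot\|_p$ is the $L^p$ norm.

\begin{itemize}
\item[(T1)] \emph{Bernstein's inequality} \cite{vershynin}. If $U_i$ are independent and centered with $\|U_i\|_p\le\sigma p^{(1+\iota)/2}$ for all $p\ge1$, then $\|\sum_ia_iU_i\|_p\le C\sigma(\sqrt p\,\|a\|+\iota p\|a\|_\infty)$.
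\item[(T2)] \emph{Negative association} \cite{joag}. If $(n_e)$ is multinomial and the functions $f_e\ge0$ are nonincreasing, then $\E\prod_ef_e(n_e)\le\prod_e\E f_e(n_e)$.
\item[(T3)] \emph{Sign patterns and packing} \cite{warren,haussler}. Any $m\ge n$ polynomials of degree at most two on $\R^n$ have at most $(Cm/n)^n$ sign patterns. Under any probability measure, a family of VC dimension at most $v\ge1$ contains at most $(C/\eta)^{v}$ sets whose pairwise symmetric differences have measure at least $\eta\in(0,1]$.
\item[(T4)] \emph{Sample second moments} \cite[Theorem 5.39]{vershynin}. Take $J\ge Cn$ independent vectors in $\R^n$ with second moment $I$ and sub-Gaussian norm bounded by an absolute constant. Their empirical second moment lies between $I/2$ and $2I$ with probability at least $1-2\exp(-cJ)$.
\item[(T5)] \emph{Transportation lemma} \cite[Lemma 4.18]{blm}. If $\|f\|_{L^p(P')}\le\sigma\sqrt p$ for all $p\ge1$, then $|\E_Pf-\E_{P'}f|\le C\sigma\sqrt{\KL(P\|P')}$.
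\item[(T6)] \emph{Testing} \cite[Chapter 2]{tsybakov}. The affinity $\mathsf A(P,P')=\int\sqrt{dP\,dP'}$ is multiplicative over products. It satisfies $\mathsf{TV}^2\le1-\mathsf A^2$, and the two error probabilities of any test sum to at least $\mathsf A^2/2$. If neighbors in a family indexed by $\{\pm1\}^m$ have $\mathsf{TV}\le v$, then the minimax expected Hamming error is at least $m(1-v)/2$.
\end{itemize}

\subsubsection{Two concentration lemmas}

Call $\xi\in\R^T$ a \emph{noise vector of scale $\sigma$} if each coordinate is an average of $b$ variables as in (T1), and all $bT$ variables are independent. By (T1),
\begin{equation}\label{e:lin}
\|\langle a,\xi\rangle\|_p\le C\sigma\Big(\sqrt{p/b}\,\|a\|+\iota\,(p/b)\|a\|_\infty\Big).
\end{equation}

\begin{lemma}\label{l:bil}
If $\xi,\xi'$ are independent noise vectors of scales $\sigma,\sigma'$, then for $p\ge1$,
\[
\|\langle\xi,\xi'\rangle\|_p\le C\sigma\sigma'\Big(\frac{\sqrt{pT}+p}{b}+\iota\frac{p^2}{b^2}\Big).
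\]
\end{lemma}

\begin{proof}
Take $\sigma=\sigma'=1$ and $q=p+\log T$. Since $T^{1/q}\le C$, applying \eqref{e:lin} to each coordinate in $L^q$ gives
\[
\big\|\|\xi'\|_\infty\big\|_p\le C\big(\sqrt{q/b}+q/b\big).
\]
Let $W\sim\mathcal N(0,I_T)$ be independent of $\xi'$. Then $\|\langle W,\xi'\rangle\|_p\ge c\sqrt p\,\big\|\|\xi'\|\big\|_p$. Apply \eqref{e:lin} conditionally on $W$, and use $\big\|\|W\|\big\|_p\le C(\sqrt T+\sqrt p)$ and $\big\|\|W\|_\infty\big\|_p\le C\sqrt q$. This gives
\[
\big\|\|\xi'\|\big\|_p\le C\big((\sqrt T+\sqrt p)/\sqrt b+\iota\sqrt{pq}/b\big).
\]
Now apply \eqref{e:lin} conditionally on $\xi'$:
\[
\|\langle\xi,\xi'\rangle\|_p\le C\Big(\frac{\sqrt{pT}+p}b+\iota\frac{p\sqrt q}{b^{3/2}}+\iota\frac{pq}{b^2}\Big).
\]
To finish, use $p\sqrt q/b^{3/2}\le p^2/b^2+q/b$, $pq\le2p^2+\log^2T$, and $\log T+\log^2T\le C\sqrt T$.
\end{proof}

The next lemma is the usual chaining argument, written for moments.

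\begin{lemma}\label{l:chain}
Suppose that a metric space $(\mathcal T,\varrho)$ has a $2^{-i}$-net of size at most $\exp(Ck(i+1))$ for every integer $i\ge0$, where $k\ge1$. Let $(Z_t)$ have continuous paths and satisfy
\[
\|Z_t\|_p\le\phi(p),\qquad\|Z_t-Z_{t'}\|_p\le\varrho(t,t')\phi(p)\qquad(p\ge1),
\]
where $\phi(ap)\le a^2\phi(p)$ for $a\ge1$. Then for $p\ge k$ we have $\sup_t|Z_t|\le C\phi(p)$ with probability at least $1-\exp(-p)$.
\end{lemma}

\begin{proof}
Write $Z_t=Z_{t_0}+\sum_{i\ge1}(Z_{t_i}-Z_{t_{i-1}})$, where $t_i$ is a nearest point of the $i$th net. At level $i$ there are at most $\exp(Ck(i+1))$ possible terms. Their maximum has $L^{p(i+1)}$ norm, and hence $L^p$ norm, at most $C2^{-i}(i+1)^2\phi(p)$. Sum over $i$ and apply Markov's inequality.
\end{proof}

\subsubsection{Proofs of the upper bounds}

Both upper bounds follow from one lemma, which does not require Assumption \ref{a:growth}.

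\begin{lemma}\label{l:main}
Suppose that Assumptions \ref{a:target} and \ref{a:tails} hold. Let $\mu,\epsilon\in(0,1]$, define $h,M$ as in Proposition \ref{p:upper}, and put
\[
\BB=\{\Phi\in\HH:\ d(\Phi,\beta)^2>\epsilon,\ \ R'(\Phi)\ge\mu B^2d(\Phi,\beta)^2\}.
\]
If $N\ge C_0F_K(M,\mu)$ for a large absolute constant $C_0$, then with probability at least $1-\delta$,
\[
\hat R_b'(\Phi)-\hat R_b'(\beta)\ge c\,\mu B^2d(\Phi,\beta)^2\min\{1,N/K\}\qquad\text{for all }\Phi\in\BB .
\]
\end{lemma}

\begin{proof}
Rescale the scores so that $B=1$. Each $g^e$ is then $1$-Lipschitz, and $|g^e(\Phi)|\le d(\Phi,\beta)$. Put $N_*=N\min\{1,N/K\}$ and $C_1=C_0/16$. We have
\begin{equation}\label{e:size}
N_*\ge C_1M/\mu,\qquad bN_*\ge bN_*^2/N\ge C_1M/\mu^2 .
\end{equation}
For $N\ge K$, this follows from $b\ge N/(16K)$ and the first two terms of $F_K$. For $N<K$, it follows from $b=1$, $N_*^2/N=N^3/K^2$ and the third term. The constants $c,C$ below do not depend on $C_1$.

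For $j\ge1$, let $r_j=2^j\sqrt\epsilon$ and $\BB_j=\{\Phi\in\BB:r_j/2<d(\Phi,\beta)\le r_j\}$. Only shells with $r_j<4$ are nonempty. Let $G(\Phi)\in\R^T$ have $t$th coordinate $g^e(\Phi)$, where $e$ is the environment of block $t$.

\medskip\noindent\emph{Step 1: the blocks retain the signal.} We show that, with probability at least $1-\delta/2$ over the environment labels,
\begin{equation}\label{e:signal}
2b\|G(\Phi)\|^2=\sum_e2bT_e\,g^e(\Phi)^2\ge cN_*\mu\,d(\Phi,\beta)^2\qquad\text{for all }\Phi\in\BB .
\end{equation}
Write $\lambda_e=N\pi^e$. If $N\ge8K$, then $\lambda_e\ge8b$ for every $e$.

First suppose that $b\ge2\log(64/\mu)$, so that $N\ge 8K$. Call $e$ deficient if $n_e<\lambda_e/2$. This has probability at most $\exp(-\lambda_e/8)$. There are at most $K\le N$ environments, so (T2) gives
\[
\E\exp\Big(\sum_{e\text{ deficient}}\lambda_e/16\Big)\le\prod_e\big(1+\exp(-\lambda_e/16)\big)\le\exp(N\mu/64).
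\]
Hence the deficient environments have total weight at most $\mu/2$, except with probability $\exp(-N\mu/64)\le\delta/2$. Every other environment has $2bT_e\ge n_e-2b\ge\lambda_e/4$. The sum in \eqref{e:signal} is then at least $(N/4)(\mu-\mu/2)d(\Phi,\beta)^2$.

Now suppose that $b<2\log(64/\mu)$. By \eqref{e:size},
\begin{equation}\label{e:spare}
N_*\mu\ge C_1M/(b\mu)\ge cC_1M\log(64/\mu).
\end{equation}
We claim that $\E\exp(-2bT_e)\le\exp(-cN_*\pi^e)$. If $\lambda_e\ge8b$, then
\[
\E\exp(-2bT_e)\le\E\exp(2b-n_e)\le\exp(-\lambda_e/3).
\]
Otherwise $b=1$ and $\lambda_e<8$. Splitting the sample into two parts of size at least $N/3$ gives
\[
\PP(n_e\ge2)\ge(1-\exp(-\lambda_e/3))^2\ge c\lambda_e^2,
\]
so $\E\exp(-2T_e)\le\exp(-c\lambda_e^2)$. Since $\min\{\lambda_e,\lambda_e^2\}\ge N_*\pi^e$, the claim follows.

Fix numbers $x_e\in[0,1]$ with $\sum_e\pi^ex_e\ge\mu/16$. By (T2) and Jensen's inequality,
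\[
\E\exp\Big(-\sum_e2bT_ex_e\Big)\le\prod_e\big(\E\exp(-2bT_e)\big)^{x_e}\le\exp(-cN_*\mu).
\]
After decreasing $c$, Markov's inequality gives $\sum_e2bT_ex_e\ge cN_*\mu$ except with probability $\exp(-cN_*\mu)$.

Let $\eta=\sqrt\mu/4$. Each $\BB_j$ contains an $\eta r_j$-net of size at most $(3/\eta)^k$. For a net point $\Psi$, set $x_e=(|g^e(\Psi)|/r_j-\eta)_+^2\in[0,1]$. The triangle inequality in $L^2(\pi)$ gives $\sum_e\pi^ex_e\ge\mu/16$. Moreover, $g^e(\Phi)^2\ge r_j^2x_e$ whenever $d(\Phi,\Psi)\le\eta r_j$. There are at most $\log_2(4/\sqrt\epsilon)$ nonempty shells. By \eqref{e:spare}, a union bound over all net points proves \eqref{e:signal}.

From now on we condition on labels for which \eqref{e:signal} holds.

\medskip\noindent\emph{Step 2: covering the signal directions.} On $\BB_j$, define
\[
v(\Phi)=G(\Phi)/\|G(\Phi)\|,\qquad\varrho(\Phi,\Psi)=d(\Phi,\Psi)/r_j+\|v(\Phi)-v(\Psi)\|.
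\]
We check that $(\BB_j,\varrho)$ has the nets required by Lemma \ref{l:chain}. This is immediate in case (i). In case (iii), \eqref{e:signal} and $T\le N/(2b)$ give
\[
\|v(\Phi)-v(\Psi)\|\le\frac{2\sqrt T\,d(\Phi,\Psi)}{\|G(\Phi)\|}\le C\sqrt{K/\mu}\;\frac{d(\Phi,\Psi)}{r_j},
\]
so the volume bound for Euclidean nets suffices.

In case (ii), each map $\Phi\mapsto\langle z,G(\Phi)\rangle$ is a polynomial of degree at most two. By (T3), the halfspaces $\{z\in\R^T:\langle z,G(\Phi)\rangle>0\}$ form a family of VC dimension at most $Cn$. The standard Gaussian measure of the symmetric difference of two such halfspaces is proportional to the angle between their normals. It is therefore at least $c\|v(\Phi)-v(\Psi)\|$. By (T3) again, $v(\BB_j)$ has $\eta$-nets of size $(C/\eta)^{Cn}$ for all $\eta\in(0,1]$. Intersect the resulting cover of $\BB_j$ with a cover by $(3/\eta)^n$ Euclidean balls of radius $\eta r_j$. The cells have $\varrho$-diameter at most $4\eta$, which gives the required nets.

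\medskip\noindent\emph{Step 3: bounding the noise.} Let $\xi(\Phi)=(\bar s_t(\Phi))_t-G(\Phi)$ and $\xi'(\Phi)=(\bar s_t'(\Phi))_t-G(\Phi)$. These two processes are independent. Their values are noise vectors of scale $2$, and their increments are noise vectors of scale $2d(\Phi,\Psi)$. Since $G(\beta)=0$,
\begin{equation}\label{e:dec}
\frac N{2b}\big(\hat R_b'(\Phi)-\hat R_b'(\beta)\big)=\|G(\Phi)\|^2+\|G(\Phi)\|\Lambda(\Phi)+\Delta(\Phi),
\end{equation}
where
\[
\Lambda(\Phi)=\langle v(\Phi),\xi(\Phi)+\xi'(\Phi)\rangle,\qquad\Delta(\Phi)=\langle\xi(\Phi),\xi'(\Phi)\rangle-\langle\xi(\beta),\xi'(\beta)\rangle .
\]
Bound the increments of $\Lambda$ by \eqref{e:lin} and those of $\Delta$ by Lemma \ref{l:bil}, changing one argument of each inner product at a time. Then apply Lemma \ref{l:chain} with $p_j=h+j+2$. Except with probability $\sum_j2\exp(-p_j)\le\delta/2$, for all $j$ and all $\Phi\in\BB_j$,
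\[
|\Lambda(\Phi)|\le C\Big(\sqrt{\frac{p_j}b}+\iota\frac{p_j}b\Big),\qquad|\Delta(\Phi)|\le Cr_j\Big(\frac{\sqrt{p_jT}+p_j}b+\iota\frac{p_j^2}{b^2}\Big).
\]
Put $\Gamma_j=N_*\mu r_j^2/b$. By \eqref{e:signal}, $\|G(\Phi)\|^2\ge c\Gamma_j$ on $\BB_j$. The definition of $M$ gives $p_j\le CMr_j^2$ and $\iota p_j^2\le CMr_j^2/\mu$. Hence \eqref{e:size} yields
\[
\frac{p_j}b\le\frac{C\Gamma_j}{C_1},\qquad\iota\frac{p_j^2}{b^2}\le\frac{C\Gamma_j}{C_1},\qquad\frac{r_j\sqrt{p_jT}}b\le C\Gamma_j\sqrt{\frac{MN}{bN_*^2\mu^2}}\le\frac{C\Gamma_j}{\sqrt{C_1}} .
\]
Recall that $r_j<4$. For large $C_1$, the right side of \eqref{e:dec} is therefore at least
\[
\tfrac12\|G(\Phi)\|^2-\tfrac12\Lambda(\Phi)^2-|\Delta(\Phi)|\ge\tfrac14\|G(\Phi)\|^2 .
\]
Together with \eqref{e:signal}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:upper}]
A feasible point has $\hat R'_b(\hat\Phi)\le\hat R_b'(\beta)+\tau$. On the event in Lemma \ref{l:main}, it therefore lies outside $\BB$. By Assumption \ref{a:growth}, $\BB$ contains every $\Phi$ with $d(\Phi,\beta)^2>\epsilon$.
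\end{proof}

\begin{proof}[Proof of Proposition \ref{p:finite}(a)]
Set $d(\Phi,\Psi)=2$ for $\Phi\ne\Psi$. Assumption \ref{a:tails} holds with $B=L'$ and $\iota=0$. Apply Lemma \ref{l:main} with accuracy parameter $1$ and $\mu=\epsilon/(4L'^2)$. Then $M=h$ and $\BB=\{\Phi:R'(\Phi)\ge\epsilon\}$. As above, no point of $\BB$ is feasible.
\end{proof}

\subsubsection{General position implies growth}

\begin{proof}[Proof of Proposition \ref{p:growth}]
Put $x=\Phi-\beta$. Since $\beta^\tr c^e=\E^e[\gamma^\tr Z_1\varepsilon]=0$,
\[
g^e(\Phi)=2\Phi^\tr(\Sigma^ex-c^e)=2x^\tr(\Sigma^e\beta-c^e)+2x^\tr\Sigma^ex .
\]
(a) The matrix $Q(\beta)$ has rank $n$. By the second expression, $R'(\Phi)/\|x\|^2$ is bounded away from zero near $\beta$. By the first, $R'(\Phi)>0$ whenever $\Phi\notin\{0,\beta\}$. Compactness of $\{\omega\le\|\Phi\|^2\le1\}$ completes the argument.

(b) Letting $\Phi\to\beta$ gives $\sum_e\pi^e\nabla g^e(\beta)\nabla g^e(\beta)^\tr\succeq\mu B^2I$. Each $g^e$ is $B$-Lipschitz, so the left side has trace at most $B^2$. Its rank is at most $|\mathcal E_{tr}|\le K$.
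\end{proof}

\subsubsection{Lower bound for finite classes}

\begin{proof}[Proof of Proposition \ref{p:finite}(b)]
By rescaling $(X,Y)$, we may take $L'=2$. Let $n=|\HH|$, and let $\HH$ be the standard basis $\be_1,\dots,\be_n$. Take $Z,\varepsilon$ independent and uniform on $\{-1,0,1\}$, and put $Y=Z+\varepsilon$. Under a reference law $P_0$, let $X_1,\dots,X_n$ be independent given $Y$, each with the conditional law of $Z$. Define
\[
\chi(x,y)=\mathbf 1\{y=0\}(3x^2-2)/2,\qquad\rho^2=81\epsilon/2\le1/4 .
\]
Then $|\chi|\le1$ and $\E_0[\chi(X_i,Y)\mid Y]=0$.

Model $j$ has $K$ equally likely environments. Environment $e$ has density $\prod_{i\ne j}(1+\rho a_i^e\chi(x_i,y))$ with respect to $P_0$, where $a_i^e\in\{\pm1\}$. The pair $(X_j,Y)$ has the law of $(Z,Y)$, so Assumption \ref{a:linear} holds with $\beta=\be_j$. All scores are bounded by $2$. For $i\ne j$,
\[
g^e(\be_i)=2\rho a_i^e\,\E_0[X_i^2\chi(X_i,Y)]=2\rho a^e_i/9,\qquad R'(\be_i)=2\epsilon .
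\]
The learner must therefore identify $j$.

Draw all signs independently and uniformly. Given that an environment has $m$ points, their density is $\prod_{i\ne j}\LL_i$, where
\[
\LL_i=\E_a\prod_{l=1}^m\big(1+\rho a\chi(X_{li},Y_l)\big).
\]
Under $P_0$ and given the $Y_l$, the $\LL_i$ are i.i.d.\ with mean one. The divergence between two models in this environment is thus $D_m=\E_0[(\LL_1-1)\log\LL_1]$.

We have $D_0=D_1=0$, and convexity gives $D_m\le2m\rho^2$. If $m\ge2$ and $m\rho^2\le1$, the AM--GM inequality gives $\LL_1\ge(1-\rho^2)^{m/2}\ge1/2$. In that case
\[
D_m\le2\E_0(\LL_1-1)^2\le2(\cosh(m\rho^2)-1)\le2m^2\rho^4 .
\]
Hence $D_m\le4m(m-1)\rho^4$ for every $m$. Let $P_j$ be the law of the entire sample in model $j$. Summing over environments and averaging over the counts gives
\[
\KL(P_j\|P_1)\le\min\{2N\rho^2,\ 4N^2\rho^4/K\}.
\]
Some $j\ne1$ is returned with probability at most $\delta/(n-1)$ under $P_1$, and with probability at least $1-\delta$ under $P_j$. By data processing,
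\[
\KL(P_j\|P_1)\ge(1-\delta)\log\frac{n-1}\delta-\log2\ge ch .
\]
Comparing the last two displays proves the claim.
\end{proof}

\subsubsection{The main lower bound}

In this section $h=n+\log(1/\delta)$ and $M=h/\epsilon$.

\textbf{The models.} For $u\in\R^{n-2}$ with $\|u\|\le1/2$, define
\[
\theta=\theta(u)=\Big(\tfrac45,\sqrt{\tfrac9{25}-\|u\|^2},\,u\Big),\qquad O_u=\frac{2(\theta+\be_1)(\theta+\be_1)^\tr}{\|\theta+\be_1\|^2}-I .
\]
The matrix $O_u$ is orthogonal and maps $\be_1$ to the unit vector $\theta$. Along a unit-speed segment in $u$, both $\|\dot\theta\|$ and the Frobenius norm $\|\dot O_u\|_F$ are at most $C$.

Let $\mathbb S=\{a\in\R^n:a\perp\be_1,\ \|a\|^2=n-1\}$, and fix $\rho>0$. An environment is specified by some $a\in\mathbb S\cup\{0\}$. In it, $V\in\R^n$ has density
\begin{equation}\label{e:sine}
1+\tfrac12\sin\big(\rho\langle O_ua,v\rangle\big)
\end{equation}
with respect to $\mathcal N(0,I)$. The sine term is odd, so this is a probability density and $\E VV^\tr=I$. Independently of $V$, let $Y$ be standard normal for the square loss and a uniform sign for cross-entropy. Set
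\[
X=\tfrac14Y\be_1+\mathrm{sign}(Y)V .
\]
Since $O_ua\perp\theta$, the variable $\theta^\tr V$ is standard normal. Thus $Z_1=\theta^\tr X$ equals $Y/5$ plus an independent standard normal. Take $(Z_1,Z_2)=O_u^\tr X$. Assumption \ref{a:linear} then holds with $\beta=\gamma\theta$, where $\gamma=5/26$ for the square loss and $\gamma=2/5$ for cross-entropy.

The density \eqref{e:sine} is at most $3/2$. Hence Assumption \ref{a:tails} holds on the whole unit ball with an absolute constant $B_0$. Observing $(X,Y)$ is equivalent to observing $(V,Y)$, and only the law of $V$ depends on $u$.

Call a design $(\pi^e,a^e)_e$ \emph{balanced} if some probability measure $\nu$ on the environments satisfies
\[
\pi\ge\nu/6,\qquad\tfrac12I\preceq\E_\nu(\be_1+a^e)(\be_1+a^e)^\tr\preceq2I .
\]

\begin{lemma}\label{l:valid}
If $\rho^2n\le c$ and the design is balanced, then $R'(\Phi)\ge c\rho^2\|\Phi-\beta\|^2$ for all $\Phi\in\mathcal A$.
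\end{lemma}

\begin{proof}
Put $t=\Phi_1/4\in[-\frac14,\frac14]$, $\varsigma=\|\Phi\|$ and $P=I-\theta\theta^\tr$. Averaging the score over $Y$ gives $f_t(\Phi^\tr V)$, where for the two losses respectively
\[
f_t(x)=2\big(t(t-1)+(2t-1)\E|Y|\,x+x^2\big),\qquad f_t(x)=-\frac{t+x}{1+\exp(t+x)} .
\]
Let $W\sim\mathcal N(0,1)$. In both cases $-\E f_t'(\varsigma W)\in[\frac14,3]$. For the first this is direct. For the second, use that $f_0'+\frac12$ is odd and $|f_0''|\le1$.

Let $q(\Phi)=\E f_t(\varsigma W)$ be the mean score when $a=0$, and let $y_e=\rho\langle O_ua^e,\Phi\rangle/\varsigma$. Integrating out the Gaussian coordinates orthogonal to $\Phi$ gives
\[
g^e(\Phi)=q(\Phi)+\tfrac12\exp\Big(-\frac{\rho^2\|a^e\|^2-y_e^2}{2}\Big)\,\E\big[f_t(\varsigma W)\sin(y_eW)\big].
\]
We have $y_e^2\le\rho^2n$. Expanding the sine and integrating by parts, we get
\[
|g^e(\Phi)-q(\Phi)+\kappa y_e|\le C\rho^2n|y_e|,\qquad\kappa=-\tfrac\varsigma2\E f_t'(\varsigma W)\ge\tfrac1{80}.
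\]
Balance gives
\[
\E_\nu(q(\Phi)-\kappa y_e)^2\ge\tfrac12\big(q(\Phi)^2+\kappa^2\rho^2\|P\Phi\|^2\big),\qquad\E_\nu y_e^2\le C\rho^2\|P\Phi\|^2 .
\]
For small $\rho^2n$, it follows that
\begin{equation}\label{e:qp}
\sqrt{R'(\Phi)}\ge c\rho\big(|q(\Phi)|+\|P\Phi\|\big).
\end{equation}

Let $r=\theta^\tr\Phi$ and $\varphi(r)=\E\ell(rZ_1,Y)$. Then $q(r\theta)=r\varphi'(r)$, $\varphi'(\gamma)=0$, and $\varphi''\ge c$ on $[-1,1]$. Since $q$ is $B_0$-Lipschitz on the unit ball,
\[
|r|\,|r-\gamma|\le C\big(|q(\Phi)|+\|P\Phi\|\big).
\]
As $\|\Phi\|\ge1/10$, either $|r|\ge1/20$ or $\|P\Phi\|\ge1/20$. In both cases $\|\Phi-\beta\|\le C(|q(\Phi)|+\|P\Phi\|)$. Combine this with \eqref{e:qp}.
\end{proof}

We now fix $\rho^2=C\mu$, with $C$ large enough that every balanced design satisfies Assumption \ref{a:growth}. The hypothesis $\mu\le c/n$ permits this choice.

\textbf{The information in one environment.} Draw $a$ uniformly from $\mathbb S$, and then draw $\mathbf V=(V_1,\dots,V_m)$ i.i.d.\ from \eqref{e:sine}. The vector $O_ua$ is uniform on a sphere in $\theta^\perp$. The marginal density of $\mathbf V$ with respect to $\mathcal N(0,I)^{\otimes m}$ therefore depends only on $\theta$, and it makes sense for every unit vector $\theta$. Call it $\LL_{\theta,m}$. Let $I_m$ be its Fisher information along a unit-speed great circle. By symmetry, $I_m$ is the same at every point and in every direction.

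\begin{lemma}\label{l:fisher}
For all $m\ge0$, we have $I_m\le Cm(m-1)\rho^4$.
\end{lemma}

\begin{proof}
The law of $a$ is symmetric, so $\LL_{\theta,1}=1$ and $I_0=I_1=0$. Let $m\ge2$. Put $\psi(x)=\cos x/(2+\sin x)$, which satisfies $|\psi|\le1$ and $|\psi'|\le3$.

Work at $\theta=\be_1$, with wave direction $a\in\mathbb S$. Rotate $\be_1$ towards $\be_j$, where $j\ge2$. This moves $a$ with velocity $-a_j\be_1$. The derivative of $\log\LL_{\theta,m}$ is therefore
\[
-\rho\sum_{i=1}^mV_{i1}\,\E\big[a_j\psi(\rho\langle a,V_i\rangle)\mid\mathbf V\big].
\]
The conditional expectations do not involve the first coordinates $V_{i1}$. Those coordinates are i.i.d.\ standard normal and independent of all the others. Squaring, taking expectations and averaging over $j$ gives
\begin{equation}\label{e:fisher}
I_m=\frac{m\rho^2}{n-1}\,\E\big\|\E[a\,\psi(\rho\langle a,V_1\rangle)\mid\mathbf V]\big\|^2 .
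\end{equation}
Fix $\mathbf V$ and a unit vector $z$, and let $f(a)=\langle z,a\rangle\psi(\rho\langle a,V_1\rangle)$. Under the prior, $\|f\|_p\le\|\langle z,a\rangle\|_p\le C\sqrt p$. Since $\E a=0$ and $\E aa^\tr\preceq I$, subtracting $\psi(0)$ and using Cauchy--Schwarz gives $|\E_{\rm prior}f|\le3\rho\|V_1\|$. Apply (T5) to the posterior and take the supremum over $z$:
\[
\big\|\E[a\,\psi(\rho\langle a,V_1\rangle)\mid\mathbf V]\big\|^2\le C\rho^2\|V_1\|^2+C\,\KL(\text{posterior}\,\|\,\text{prior}).
\]
The mean of the last divergence is the mutual information between $a$ and $\mathbf V$. This is at most $m$ times the $\chi^2$ divergence of \eqref{e:sine} from $\mathcal N(0,I)$, hence at most $m\rho^2n/4$. Also $\E\|V_1\|^2=n$. Substitution in \eqref{e:fisher} gives $I_m\le Cm^2\rho^4$.
\end{proof}

\textbf{From information to sample size.} Define
\[
\eta^2=\frac{288\epsilon}{n-2},\qquad\mathcal U=\{\pm\eta\}^{n-2},\qquad\HH_0=\{\gamma\theta(u):u\in\mathcal U\}.
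\]
If $\|\hat\Phi-\beta\|^2\le\epsilon$, then the last $n-2$ coordinates of $\hat\Phi/\gamma$ estimate $u$ to within $6\sqrt\epsilon$.

We will bound affinities through Fisher information. If two laws are joined by a unit-speed path of length $l$ with Fisher information at most $\mathcal I$, then $1-\mathsf A\le\mathcal Il^2/8$. This follows by differentiating the square root of the density.

\begin{lemma}\label{l:test}
Let $(P_u)_{u\in\mathcal U}$ satisfy $1-\mathsf A(P_u,P_{u'})\le\mathcal I\|u-u'\|^2$, and let $\delta\le1/16$. Suppose that $U$ i.i.d.\ observations suffice to estimate every $u$ to within $6\sqrt\epsilon$ with probability at least $1-2\delta$. Then $\mathcal I\epsilon\ge c$ or $U\mathcal I\ge cM$. In particular, $U\mathcal I\ge cM$ whenever $U\ge h$.
\end{lemma}

\begin{proof}
Squared distances in $\mathcal U$ are at most $1152\epsilon$. Assume that $1152\,\mathcal I\epsilon\le1/2$. The product laws then have affinity at least $\exp(-2U\mathcal I\|u-u'\|^2)$.

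On success, the estimate has at most $36\epsilon/\eta^2=(n-2)/8$ wrong signs. Its expected number of wrong signs is thus at most $(n-2)/4$. By (T6), two neighbors have $\mathsf{TV}\ge1/2$. Hence $16U\mathcal I\eta^2\ge1/4$, that is, $U\mathcal I\ge cn/\epsilon$.

The estimate also distinguishes $u$ from $-u$, with both error probabilities at most $2\delta$. By (T6), $8\delta\ge\exp(-CU\mathcal I\epsilon)$. Hence $U\mathcal I\ge c\log(1/\delta)/\epsilon$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:lower}]
\emph{The first term.} Take the $n$ vertices of a regular simplex in $\mathbb S$. Under the uniform measure they have mean zero and second moment $I-\be_1\be_1^\tr$. Assign them cyclically to $K$ equally likely environments. Each vertex receives weight between $1/(2n)$ and $2/n$, so the design is balanced. Along a unit-speed segment in $u$, one sample has Fisher information at most
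\[
\rho^2\sum_e\pi^e\|\dot O_ua^e\|^2\le2\rho^2\|\dot O_u\|_F^2\le C\mu .
\]
Apply Lemma \ref{l:test} with $U=N$ and $\mathcal I=C\mu$. For small $\epsilon$ its first alternative fails, so $N\ge cM/\mu$. If $K\le M$, this is the largest term of $F_K$ and we are done.

\medskip\noindent\emph{The other two terms.} Assume that $K>M$. Use $J=\lfloor K/4\rfloor$ environments and put $\lambda=2N/J$. Both $J$ and $N$ are at least $ch/\epsilon$. For small $\epsilon$, both therefore exceed any prescribed constant multiple of $h$.

Draw the environments independently, from a prior that does not depend on $u$. An \emph{informative} environment has intensity $\lambda$ and $a^e$ uniform on $\mathbb S$. A \emph{decoy} has intensity $1$ and $a^e=0$. If $\lambda>1/4$, all environments are informative. If $\lambda\le1/4$, each is a decoy with probability $\lambda$ and is informative otherwise. Let $\pi$ be proportional to the intensities. From each environment, independently draw a Poisson number of points with mean equal to its intensity.

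Consider the following three events:
\begin{itemize}
\item there are at most $\min\{4N,J/2\}$ decoys;
\item the empirical second moment of $\be_1+a^e$ over the informative environments lies between $I/2$ and $2I$;
\item at least $N$ points are drawn in total.
\end{itemize}
When decoys are used, their expected number is $2N$, and $4N\le J/2$. The total intensity is always at least $2N$. Chernoff bounds and (T4) show that all three events hold except with probability $C\exp(-c\min\{N,J\})\le\delta$.

On the first two events the total intensity is at most $6N$. Thus $\pi^e\ge1/(3J)\ge1/K$ for all $e$, and the informative environments have total weight at least $1/6$. The design is balanced, so the model satisfies Assumptions \ref{a:target}--\ref{a:growth}. Given the design and the total count, the points in random order are i.i.d.\ from this model. Running the learner on the first $N$ points therefore estimates $u$ to within $6\sqrt\epsilon$ with probability at least $1-2\delta$.

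After averaging over the prior, the data sets of the $J$ environments are i.i.d. We bound the Fisher information of one of them along a great circle. If $\lambda>1/4$, Lemma \ref{l:fisher} bounds it by $C\lambda^2\rho^4$.

If $\lambda\le1/4$, the joint density of the count $m$ and the points is $w_m\LL_{\theta,m}+w_m'$, where
\[
w_m=(1-\lambda)\exp(-\lambda)\frac{\lambda^m}{m!},\qquad w_m'=\frac{\lambda\exp(-1)}{m!} .
\]
Let $\E_0$ denote expectation under the Gaussian reference law. Since $\LL_{\theta,m}\le(3/2)^m$, the Fisher information is
\[
\sum_m\E_0\frac{w_m^2\dot\LL_{\theta,m}^2}{w_m\LL_{\theta,m}+w'_m}\le\sum_m\frac{w_m^2}{w_m'}\Big(\frac32\Big)^mI_m\le C\rho^4\sum_{m\ge2}\frac{\lambda^{2m-1}(3/2)^m}{(m-2)!}\le C\lambda^3\rho^4 .
\]
In both cases it is at most $C\mu^2\min\{\lambda^2,\lambda^3\}$. The spherical distance between $\theta(u)$ and $\theta(u')$ is at most $C\|u-u'\|$. Lemma \ref{l:test} with $U=J\ge h$ now gives
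\[
J\mu^2\min\{\lambda^2,\lambda^3\}\ge cM .
\]
Hence $N\ge c\sqrt{KM}/\mu$ and $N\ge cK^{2/3}M^{1/3}/\mu^{2/3}$.
\end{proof}

\subsection{Extensions: Polynomial models and bounded support}

\textbf{Polynomial models.} Suppose, as in Proposition 6 of \cite{ahuja}, that $Y$ is a polynomial of degree $p$ in $Z_1$ plus independent centered noise, and that the data are bounded. Since $Z_1=\tilde SX$, the causal predictor is linear in the $\binom{n+p}{p}$ monomials of $X$ of degree at most $p$. Its score has mean zero in every environment. For a bounded class of coefficient vectors, rescale the monomials so that the class lies in the unit ball. Under Assumption \ref{a:growth}, Proposition \ref{p:upper} then applies with $k=\binom{n+p}p$ and $\iota=0$.

\textbf{Bounded support.} The regression model in \cite{ahuja} has bounded $Z_1$, $Z_2$ and $\varepsilon$. For the square loss, Proposition \ref{p:lower} remains true among such models, with no prescribed bound on the support. In our construction, replace each of these three variables by zero when its norm exceeds a level $A$, and regenerate $X$ and $Y$ from them. The noise remains centered, independent of $Z_1$, and of the same variance in all environments. Assumption \ref{a:tails} still holds with an absolute constant.

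Each $g^e$ remains a quadratic polynomial vanishing at $\beta$. As $A\to\infty$, its coefficients converge to the original ones, uniformly in $u$ and $a$. Lemma \ref{l:valid} therefore holds for large $A$ with half the constant. For large $A$, the law of $N$ samples also changes by at most $\delta$ in total variation. A learner for the bounded models thus succeeds on the original ones with failure probability at most $2\delta$, which changes only the constants.

\end{document}
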